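# Optimal moderate deviations for the coefficients of a mildly stationary autoregression with nested AR(1) errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Yang and Yu obtained moderate deviations for two-stage least squares in a mildly stationary AR(1) model with AR(1) errors. Their estimators are centred at pseudo-true values. We determine how well the true coefficients can be estimated, for $p$ nested AR(1) equations in which $m$ coefficients nearly coincide and the others stay separated. Error probabilities are maximized over a shrinking neighbourhood, at any speed $b_n^2\to\infty$ with $b_n^2=o(n/\kappa_n)$, where $1/\kappa_n$ is the order of the distance to the unit circle. For Gaussian noise and an explicit scale, a function $J$ is an attainable error exponent if and only if $\sqrt{2J(x)}+\sqrt{2J(y)}\le(x+y)^m$ whenever $J(x)J(y)>0$. Maximum likelihood has exponent $x^{2m}/2$, and the minimax exponent at a prescribed $x$ is $4^{m-1}$ times as large. The upper bounds hold for every sub-Gaussian noise. We also show that, for Gaussian noise, the marginal rate functions of Jiang, Yang and Yu cannot be raised in the local minimax sense.

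## 1. Introduction

When a regressor and its error are both persistent, it is hard to tell how much of the persistence belongs to each. This paper measures that difficulty on the scale of moderate deviations. Our starting point is the model
$$
X_k=\theta_nX_{k-1}+\varepsilon_k,\qquad \varepsilon_k=\rho_n\varepsilon_{k-1}+V_k,\qquad 1\le k\le n, \tag{1.1}
$$
with zero initial values and centred i.i.d. noise $(V_k)$. The two-stage least squares estimators are
$$
\hat\theta_n=\frac{\sum_{k=1}^nX_kX_{k-1}}{\sum_{k=1}^nX_{k-1}^2},\qquad
\hat\rho_n=\frac{\sum_{k=1}^n\hat\varepsilon_k\hat\varepsilon_{k-1}}{\sum_{k=1}^n\hat\varepsilon_{k-1}^2},\qquad
\hat\varepsilon_k=X_k-\hat\theta_nX_{k-1}.
$$
They concentrate around the pseudo-true values
$$
\theta_n^*=\frac{\theta_n+\rho_n}{1+\theta_n\rho_n},\qquad \rho_n^*=\theta_n\rho_n\theta_n^*. \tag{1.2}
$$

Consider first fixed coefficients in $(-1,1)$. Bercu & Proïa [1] proved asymptotic normality around (1.2), and Bitseki Penda *et al.* [2] proved the corresponding moderate deviation principles.

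Next, let the coefficients approach the unit circle, as in Phillips & Magdalinos [12]. Miao *et al.* [10] treated moderate deviations for $\rho_n=0$. Proïa [13] treated autoregressions of any order with distinct limiting roots, and left multiple roots open. For (1.1), Jiang, Yang & Yu [9] took $\gamma_1,\gamma_2<0$ and $\kappa_n\to\infty$, and studied
$$
\text{(Case I)}\quad \theta_n=1+\frac{\gamma_1}{\kappa_n},\ \ \rho_n=1+\frac{\gamma_2}{\kappa_n};\qquad
\text{(Case II)}\quad \theta_n=1+\frac{\gamma_1}{\kappa_n},\ \ \rho_n=-1-\frac{\gamma_2}{\kappa_n}.
$$
Their hypotheses include sub-Gaussian noise, with $b_n^2\kappa_n^5=o(n)$ in Case I and $b_n^2\kappa_n^{11}=o(n)$ in Case II. Their theorems give
$$
\frac1{b_n^2}\log P\Big(|\hat\theta_n-\theta_n^*|>\frac{x\sigma_{\theta,n}b_n}{\sqrt n}\Big)\to-\frac{x^2}2,\qquad x>0, \tag{1.3}
$$
and the same limit for $\hat\rho_n-\rho_n^*$ with $\sigma_{\rho,n}$. Here
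$$
\sigma_{\theta,n}^2=\frac{\gamma_1\gamma_2|\gamma_1+\gamma_2|}{2\kappa_n^3},\quad \sigma_{\rho,n}^2=\frac{2|\gamma_1+\gamma_2|}{\kappa_n}\quad\text{(Case I)};\qquad
\sigma_{\theta,n}^2=\sigma_{\rho,n}^2=\frac{8\gamma_1\gamma_2\kappa_n}{|\gamma_1+\gamma_2|^3}\quad\text{(Case II)}.
$$

One could try to improve (1.3) in two ways. The first is to raise the exponent with a better estimator. For Gaussian noise we show that this cannot be done locally uniformly. The second is to centre at the true coefficients, which matters because $|\theta_n^*-\theta_n|$ is much larger than the deviations in (1.3). This is the main subject of the paper. The answer changes at $\gamma_1=\gamma_2$ in Case I, although (1.3) shows no singularity there.

Multiple roots are known to slow estimation. Nielsen & Nielsen [11] found slow rates and non-normal limits for estimated roots in fixed stationary autoregressions. Minimax rates for coalescing parameters were obtained, up to constants, by Heinrich & Kahn [7] for mixtures and by Hundrieser *et al.* [8] for deconvolution. The power $1/(2m)$ in our scale already appears in [8]. For general efficiency theory on exponential scales, see Puhalskii & Spokoiny [14] and Ermakov [6]. We know of no earlier sharp exponent for coalescing autoregressive roots, even with a fixed stationary centre.

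Our main contribution is a description of all locally uniformly attainable exponents, for one cluster of any size and Gaussian noise. The proof uses several existing ideas.

- Reducing a minimax problem to a modulus of continuity follows Donoho & Liu [5].
- Intersecting intervals of different confidence levels is used, for instance, by Devroye *et al.* [4].
- The extremal polynomial inequality behind our constants is the bound of Deift & Simon [3] on spectral bands, in the form given by Shamis & Sodin [16, Theorem 1.2].

We show that this band inequality gives the exact statistical modulus throughout the mildly stationary range.

Section 2 states the results. Section 3 derives them from four lemmas, which are proved in Section 4.

## 2. Main results

### 2.1. Assumptions

Fix $p\ge1$, let $L$ be the lag operator, and let $P_u$ be the law of
$$
(1-u_1L)\cdots(1-u_pL)X_k=V_k,\qquad 1\le k\le n, \tag{2.1}
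$$
where $X_k=V_k=0$ for $k\le0$. For $p=2$ this is (1.1). The law is symmetric in the real numbers $u_i$, so all parameter vectors are ordered: $u_1\ge\dots\ge u_p$.

We use the hyperbolic distance $h$ on the unit disc, defined by $\tanh h(z,w)=|z-w|/|1-\bar wz|$. On $(-1,1)$ it equals $|\operatorname{artanh}z-\operatorname{artanh}w|$. The following conditions hold throughout.

**(H1)** The $V_k$ are i.i.d., centred, have variance $\sigma^2>0$, and satisfy $E\exp(t_0V_1^2)<\infty$ for some $t_0>0$.

**(H2)** The centre $c_n\in(-1,1)^p$ has $m\ge1$ coordinates equal to $r_n$, in fixed positions $i_0+1,\dots,i_0+m$. The point $r_n$ and the other $p-m$ coordinates have mutual hyperbolic distances bounded away from zero.

**(H3)** The sequence $\kappa_n\ge1$ satisfies $\liminf\kappa_n(1-\max_i|c_{i,n}|)>0$. The positive sequences $b_n,\eta_n$ satisfy
$$
b_n\to\infty,\qquad e_n:=b_n\sqrt{\kappa_n/n}\to0,\qquad \eta_n\to0,\qquad e_n/\eta_n^m\to0 .
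$$

The parameter set and the quantity to be estimated are
$$
\Theta_n=\{u:\ \max_i h(u_i,c_{i,n})\le\eta_n\},\qquad u^\circ=(u_{i_0+1},\dots,u_{i_0+m}).
$$
We call the remaining coordinates *outer*. Define
$$
\beta_n=\prod_{i\ \mathrm{outer}}\tanh h(c_{i,n},r_n),\qquad
\delta_n=(1-r_n^2)\left(\frac{b_n}{\beta_n\sqrt{n(1-r_n^2)}}\right)^{1/m},
$$
$$
\omega_j=2^{1-2/m}\Big(\cos\frac{(j-1)\pi}m-\cos\frac{j\pi}m\Big),\qquad 1\le j\le m.
$$
For $m\le2$, every $\omega_j$ equals $1$.

The loss $\ell$ is any seminorm on $\mathbb R^m$ such that $\ell(\omega)=1$, and $\ell(x)\le\ell(y)$ whenever $|x_j|\le|y_j|$ for all $j$. Examples are $|x_j|/\omega_j$ and $\|x\|_2/\|\omega\|_2$. For an estimator $T_n$ put
$$
R_n(T_n,x)=\sup_{u\in\Theta_n}P_u\big(\ell(T_n-u^\circ)>x\delta_n\big).
$$
We say that $(T_n)$ *attains* $J:(0,\infty)\to[0,\infty)$ if
$$
\limsup_{n\to\infty}b_n^{-2}\log R_n(T_n,x)\le-J(x)\qquad\text{for all }x>0.
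$$

Finally, let $f_u(z)=\prod_i(z-u_i)$. For a real monic polynomial $g=z^p+\sum_{i=1}^pg_iz^{p-i}$, let
$$
Q_n(g)=\sum_{k=1}^n\Big(X_k+\sum_{i=1}^pg_iX_{k-i}\Big)^2,
$$
and let $\hat f_n$ minimize $Q_n$. Estimators are given arbitrary values where their formulas are undefined.

### 2.2. Optimal moderate deviations

**Theorem 2.1.** *Consider the condition*
$$
\sqrt{2J(x)}+\sqrt{2J(y)}\le(x+y)^m\qquad\text{for all }x,y>0\text{ with }J(x)J(y)>0. \tag{2.2}
$$

*(a) If (2.2) holds, then $J$ is attained by estimators that depend neither on the noise law nor on $\ell$.*

*(b) If the noise is Gaussian and $J$ is attained, then (2.2) holds, even when $\sigma$ is known.*

For a single prescribed accuracy there is a simple construction. Given $a>0$, let $T_n^a$ be the coordinatewise midrange of the set
$$
\mathcal C_n^a=\{v\in\mathbb R^p\text{ ordered}:\ Q_n(f_v)\le(1+a^2b_n^2/n)\,Q_n(\hat f_n)\}.
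$$
It uses only the data, $p$, and the number $ab_n$.

**Theorem 2.2.** *Fix $x>0$ and put $a=2^{m-1}x^m$.*

*(a) For Gaussian noise,*
$$
\lim_{n\to\infty}b_n^{-2}\log\inf_{T_n}R_n(T_n,x)=-\frac{a^2}2=-4^{m-1}\,\frac{x^{2m}}2 .
$$

*(b) For every noise satisfying (H1) and every $x'>x$,*
$$
\limsup_{n\to\infty} b_n^{-2}\log R_n((T_n^a)^\circ,x')\le-a^2/2.
$$

*(c) Let the noise be Gaussian and $m\ge2$. If $(T_n)$ achieves the exponent in (a) at $x$, then $R_n(T_n,y)\to1$ for all $0<y<(2^{1-1/m}-1)x$.*

Now let $\tilde u_n$ minimize $Q_n(f_v)$ over ordered $v\in\mathbb R^p$. For Gaussian noise this is the maximum likelihood estimator in (2.1).

**Theorem 2.3.** *(a) The estimator $\tilde u_n^\circ$ attains $x^{2m}/2$.*

*(b) If the noise is Gaussian and $R_n(T_n,y)\to0$ for every $y>0$, then*
$$
\liminf_{n\to\infty}b_n^{-2}\log R_n(T_n,x)\ge-x^{2m}/2,\qquad x>0.
$$
*In particular, the exponent of maximum likelihood is exactly $x^{2m}/2$.*

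We return to (1.1), with $c_n$ the ordered pair $(\theta_n,\rho_n)$. At the double root, and in a range that contains that of [9], the two-stage estimators carry all the information needed.

**Corollary 2.1.** *In Case I, suppose that $\gamma_1=\gamma_2$ and $b_n^2\kappa_n^3=o(n)$. Then every $J$ satisfying (2.2) with $m=2$ is attained by a function of $(\hat\theta_n,\hat\rho_n)$. The function $x^4/2$ is attained by*
$$
\frac{\hat\theta_n+\hat\rho_n}2\pm\left(\frac{(\hat\theta_n+\hat\rho_n)^2}4-\frac{\hat\rho_n}{\hat\theta_n}\right)_+^{1/2}. \tag{2.3}
$$

The last result concerns the targets of [9]. Regard $\theta^*$ and $\rho^*$ in (1.2) as functions of $u$.

**Theorem 2.4.** *Assume Case I or Case II, with Gaussian noise. Let $(\psi,\sigma_n)$ be $(\theta^*,\sigma_{\theta,n})$ or $(\rho^*,\sigma_{\rho,n})$. For all real-valued estimators $T_n$ and all $x>0$,*
$$
\liminf_{n\to\infty}\frac1{b_n^2}\log\sup_{u\in\Theta_n}P_u\Big(|T_n-\psi(u)|>\frac{x\sigma_nb_n}{\sqrt n}\Big)\ge-\frac{x^2}2 .
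$$

The Durbin–Watson target $2(1-\rho^*)$ is affine in $\rho^*$, so the theorem covers it too.

### 2.3. Discussion

1. For (1.1) with Gaussian noise and $r_n=\theta_n$, the results are as follows.

| | Equivalent of $\delta_n$ | Exponent of maximum likelihood | Minimax exponent |
|---|---|---|---|
| Case II | $b_n\sqrt{\frac{2\lvert\gamma_1\rvert}{n\kappa_n}}$ | $x^2/2$ | $x^2/2$ |
| Case I, $\gamma_1\ne\gamma_2$ | $\frac{\lvert\gamma_1+\gamma_2\rvert}{\lvert\gamma_1-\gamma_2\rvert}\,b_n\sqrt{\frac{2\lvert\gamma_1\rvert}{n\kappa_n}}$ | $x^2/2$ | $x^2/2$ |
| Case I, $\gamma_1=\gamma_2$ | $\Big(\frac{8\lvert\gamma_1\rvert^3b_n^2}{n\kappa_n^3}\Big)^{1/4}$ | $x^4/2$ | $2x^4$ |

2. The position of a coefficient within its cluster matters. For $m=3$ we have $\omega=2^{1/3}(\frac12,1,\frac12)$. At equal accuracy, the minimax exponent for the middle coefficient is $64$ times smaller than for either neighbour.

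3. The lower bounds are for Gaussian noise, so they limit any theorem that holds for the whole class (H1). A particular non-Gaussian law may allow better estimators. Some uniformity in $u$ is indispensable, since the constant estimator $c_n^\circ$ is exact at the centre.

## 3. Proofs of the main results

By rescaling the data we take $\sigma=1$. We often drop the index $n$ from $c_n$, $r_n$, $\beta_n$ and the estimators. Constants $C$ do not depend on $n$ or $u$. Events $A_n$ are *negligible* if $b_n^{-2}\log\sup_{u\in\Theta_n}P_u(A_n)\to-\infty$. The set $\Theta_n'$ is defined like $\Theta_n$, with radius $2\eta_n$.

### 3.1. Decomposition of the least squares criterion

Let $\mathcal P$ be the space of real polynomials $q=\sum_{i=1}^pq_iz^{p-i}$. Put
$$
Y_k(q)=\sum_{i=1}^pq_iX_{k-i},\qquad M_n(q)=\sum_{k=1}^nY_k(q)V_k,\qquad S_n(q)=\sum_{k=1}^nY_k(q)^2 .
$$
Under $P_u$,
$$
Q_n(f_u+q)=\sum_{k=1}^nV_k^2+2M_n(q)+S_n(q),\qquad Q_n(g)=Q_n(\hat f)+S_n(g-\hat f). \tag{3.1}
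$$
Define
$$
\|q\|_u^2=\frac1{2\pi}\int_0^{2\pi}\Big|\frac{q(e^{it})}{f_u(e^{it})}\Big|^2dt,\qquad \|q\|=\|q\|_c,\qquad D_n(f,g)=\frac{\sqrt n}{b_n}\|f-g\|.
$$
For $u\in\Theta_n'$ we have $|u_i-c_i|\le C\eta_n(1-|c_i|)$. Hence, uniformly in $u\in\Theta_n'$ and $q\in\mathcal P$,
$$
\|q\|_u=(1+o(1))\|q\|. \tag{3.2}
$$
The polynomial $f_u^\#(z)=\prod_i(1-u_iz)$ has the same modulus as $f_u$ on the unit circle. Applying Cauchy–Schwarz to the Taylor series of $q/f_u^\#$ gives
$$
|q(z)/f_u^\#(z)|\le\|q\|_u\,(1-|z|^2)^{-1/2},\qquad |z|<1. \tag{3.3}
$$

### 3.2. Four lemmas

The first lemma controls the least squares polynomial.

**Lemma 3.1.** *(a) For $0<\epsilon<1$, the complement of the following event is negligible:*
$$
G_n(\epsilon)=\big\{\,|S_n(q)-n\|q\|^2|\le\epsilon n\|q\|^2\ \text{ for all }q\in\mathcal P\,\big\}.
$$

*(b) For $a>0$,*
$$
\limsup_{n\to\infty} b_n^{-2}\log\sup_{u\in\Theta_n}P_u\big(D_n(\hat f,f_u)\ge a\big)\le-a^2/2.
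$$

The other three are deterministic.

**Lemma 3.2.** *Given $D>0$, there is $\eta_n'=o(\eta_n)$ such that the following holds for large $n$. Let $u\in\Theta_n'$, and let $g$ be real and monic of degree $p$ with $D_n(f_u,g)\le D$.*

*(a) If $h(u_i,u_k)>2\eta_n'$ for all $k\ne i$, then $g$ has exactly one zero within hyperbolic distance $\eta_n'$ of $u_i$, and this zero is real.*

*(b) If $g=f_v$ with $v$ real and ordered, then $\max_ih(u_i,v_i)\le2p\eta_n'$. In particular, $u\in\Theta_n$ implies $v\in\Theta_n'$.*

**Lemma 3.3.** *(a) There is $\alpha_n\to1$ such that, for large $n$, all $u,v\in\Theta_n'$ and all $j\le m$,*
$$
|u_j^\circ-v_j^\circ|\le\omega_j\delta_n\big(\alpha_nD_n(f_u,f_v)\big)^{1/m}.
$$

*(b) Fix $D,x>0$ and $0<t<1$, and let $n$ be large. If $u,v\in\Theta_n'$ satisfy $D_n(f_u,f_v)\le D$ and $\ell(u^\circ-v^\circ)>x\delta_n$, then $(1-t)f_u+tf_v$ has only real zeros.*

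Call $u,v\in\Theta_n$ *linked* if every convex combination of $f_u$ and $f_v$ equals $f_w$ for some $w\in\Theta_n$. The next lemma shows that Lemma 3.3(a) is sharp in all coordinates at once.

**Lemma 3.4.** *Fix $D>0$ and $0<\alpha<1$. For large $n$ there are linked $u,v\in\Theta_n$ such that*
$$
D_n(f_u,f_v)\le D,\qquad |u_j^\circ-v_j^\circ|\ge\alpha\,\omega_j\delta_nD^{1/m}\quad(1\le j\le m).
$$

### 3.3. Upper bounds

*Proof of Theorem 2.1(a).* Call a pair $(v,x)\in\Theta_n\times(0,\infty)$ *accepted* if $\alpha_nD_n(\hat f,f_v)<\sqrt{2J(x)}$. Acceptance forces $J(x)>0$. For two accepted pairs $(v,x)$ and $(w,y)$, Lemma 3.3(a) and (2.2) give
$$
|v_j^\circ-w_j^\circ|\le\omega_j\delta_n\big(\sqrt{2J(x)}+\sqrt{2J(y)}\big)^{1/m}\le(x+y)\omega_j\delta_n .
$$
Thus the closed intervals with centres $v_j^\circ$ and radii $x\omega_j\delta_n$ intersect pairwise. They therefore all contain
$$
T_{n,j}=\sup\{v_j^\circ-x\omega_j\delta_n:\ (v,x)\text{ accepted}\}.
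$$
Set $T_{n,j}=r$ if no pair is accepted. Acceptance is an open condition on $\hat f$, so $T_n$ is measurable.

If $(u,x)$ is accepted, then $\ell(T_n-u^\circ)\le x\delta_n\ell(\omega)=x\delta_n$. Lemma 3.1(b) gives the required bound on the probability that it is not accepted. ∎

*Proof of Theorem 2.2(b).* Fix $0<a'<a$ and a small $\epsilon>0$. Work on the event
$$
G_n(\epsilon)\cap\Big\{\Big|\sum_kV_k^2-n\Big|\le\epsilon n\Big\}\cap\{D_n(\hat f,f_u)\le a'\}.
$$
By Lemma 3.1 and the Cramér–Chernoff bound, its complement has probability at most $\exp(-(a'^2/2-o(1))b_n^2)$.

On this event, (3.1) gives $1-2\epsilon\le Q_n(\hat f)/n\le1+\epsilon$ for large $n$. It also shows that $v\in\mathcal C_n^a$ if and only if $S_n(f_v-\hat f)\le a^2b_n^2Q_n(\hat f)/n$. Hence $u\in\mathcal C_n^a$ when $\epsilon$ is small, and every $v\in\mathcal C_n^a$ satisfies
$$
D_n(f_v,\hat f)\le a_\epsilon:=a\sqrt{(1+\epsilon)/(1-\epsilon)}.
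$$
Lemma 3.2(b) gives $\mathcal C_n^a\subset\Theta_n'$. By Lemma 3.3(a), the midrange differs from $u_j^\circ$ by at most $\frac12\omega_j\delta_n(2\alpha_na_\epsilon)^{1/m}$. Since $2a=(2x)^m$, this is below $x'\omega_j\delta_n$ for small $\epsilon$ and large $n$. Let $a'\uparrow a$. ∎

*Proof of Theorem 2.3(a).* Fix $0<a<x^m$. Choose $\epsilon,t\in(0,1)$ so small that
$$
a_1:=\frac a{1-t/2}\sqrt{\frac{1+\epsilon}{1-\epsilon}}<x^m .
$$
Work on $G_n(\epsilon)\cap\{D_n(\hat f,f_u)\le a\}$, and write $\tilde f=f_{\tilde u}$ and $q=f_u-\tilde f$. By (3.1), $S_n(\tilde f-\hat f)\le S_n(f_u-\hat f)$. So $D_n(\tilde f,f_u)$ is bounded, and $\tilde u\in\Theta_n'$.

Suppose that $\ell(\tilde u^\circ-u^\circ)>x\delta_n$. By Lemma 3.3(b), $\tilde f+tq$ has only real zeros for large $n$. Minimality of $\tilde f$ then gives $S_n(\tilde f+tq-\hat f)\ge S_n(\tilde f-\hat f)$. In the inner product associated with $S_n$, this reads
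$$
\langle f_u-\hat f,q\rangle\ge(1-t/2)S_n(q).
$$
Cauchy–Schwarz yields $D_n(\tilde f,f_u)\le a_1$. For large $n$ this contradicts Lemma 3.3(a).

The error is therefore at most $x\delta_n$ on our event. Apply Lemma 3.1 and let $a\uparrow x^m$. ∎

### 3.4. Lower bounds

In this subsection the noise is Gaussian. Take sequences $u,w\in\Theta_n$ and a number $a>\limsup D_n(f_u,f_w)$. Under $P_w$, (3.1) gives
$$
\log\frac{dP_w}{dP_u}=M_n(q)+\tfrac12S_n(q),\qquad q=f_u-f_w .
$$
Here $E_wM_n(q)^2\le n\|q\|_w^2=O(b_n^2)$. By Lemma 3.1(a), the log-likelihood ratio is at most $a^2b_n^2/2$ with probability tending to one. Hence, for any events $A_n$,
$$
P_w(A_n)\le e^{a^2b_n^2/2}P_u(A_n)+o(1). \tag{3.4}
$$

Now let $u,v$ be linked, with $\limsup D_n(f_u,f_v)\le D$, and let $a_0,a_1>0$. We claim that
$$
P_u(A_n)\le e^{-a_0^2b_n^2/2}\ \text{ and }\ P_v(A_n^c)\le e^{-a_1^2b_n^2/2}\ \text{ for infinitely many }n
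\quad\Longrightarrow\quad a_0+a_1\le D. \tag{3.5}
$$
Suppose instead that $a_0+a_1>D$. Put $t=a_0/(a_0+a_1)$ and $f_w=(1-t)f_u+tf_v$. Then $tD<a_0$ and $(1-t)D<a_1$. By (3.4), both $P_w(A_n)$ and $P_w(A_n^c)$ tend to zero along the subsequence, which is impossible.

*Proofs of Theorems 2.1(b), 2.2(a), 2.2(c) and 2.3(b).* Fix $x,y>0$ and $D>(x+y)^m$. Lemma 3.4 gives linked $u,v$ with $D_n(f_u,f_v)\le D$ and $\ell(u^\circ-v^\circ)>(x+y)\delta_n$. For $A_n=\{\ell(T_n-u^\circ)>x\delta_n\}$, the triangle inequality gives
$$
P_u(A_n)\le R_n(T_n,x),\qquad P_v(A_n^c)\le R_n(T_n,y). \tag{3.6}
$$

For Theorem 2.1(b), apply (3.5) with any positive $a_0<\sqrt{2J(x)}$ and $a_1<\sqrt{2J(y)}$. Then let $D\downarrow(x+y)^m$.

For Theorem 2.2(a), take $y=x$ and $a_0=a_1$. By (3.5), no subsequence of estimators has exponent larger than $(2^{m-1}x^m)^2/2$ at $x$. The function equal to this value at $x$ and to zero elsewhere satisfies (2.2). Theorem 2.1(a) therefore gives the matching bound.

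For Theorem 2.2(c), the hypothesis on $y$ allows us to choose $D<2^{m-1}x^m$. Then (3.4) with $w=v$ gives $P_v(A_n)\to0$. By (3.6), $R_n(T_n,y)\to1$.

For Theorem 2.3(b), (3.6) gives $P_v(A_n)\to1$. Then (3.4) with $w=v$ gives $\liminf b_n^{-2}\log R_n(T_n,x)\ge-D^2/2$. Let $D\downarrow(x+y)^m$ and then $y\downarrow0$. ∎

### 3.5. The two-stage estimators

Let $p=2$, $t=\theta^*(u)$ and $\nu=u_1u_2$. Then $f_u=z^2-t(1+\nu)z+\nu$ and $\rho^*(u)=t\nu$. The corresponding stationary AR(2) process has lag-one correlation $t$ and variance $[(1-t^2)(1-\nu^2)]^{-1}$. Consequently
$$
\|1\|_u^2=\|z\|_u^2=\frac1{(1-t^2)(1-\nu^2)},\qquad \langle z,1-tz\rangle_u=0,\qquad \|1-tz\|_u^2=\frac1{1-\nu^2}. \tag{3.7}
$$

*Proof of Theorem 2.4.* Obtain $u$ by moving $c_1$ up and $c_2$ down, each by hyperbolic distance $\eta_n/2$. Put
$$
s_1^2=\frac{(1-t^2)(1-\nu)}{1+\nu},\qquad s_2^2=1-\nu^2 .
$$
Use $1-t^2=(1-u_1^2)(1-u_2^2)/(1+\nu)^2$ and $1-|u_i|\sim1-|c_i|$. In both cases this gives
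$$
s_1^2\sim\sigma_{\theta,n}^2,\qquad \nu^2s_1^2+t^2s_2^2\sim\sigma_{\rho,n}^2.
$$

Fix $D>2x$. For a vector $(x_1,x_2)$ of length $D$, set
$$
t'=t+\frac{x_1s_1b_n}{\sqrt n},\qquad \nu'=\nu+\frac{x_2s_2b_n}{\sqrt n},\qquad g=z^2-t'(1+\nu')z+\nu'.
$$
Then $g-f_u=-(t'-t)(1+\nu')z+(\nu'-\nu)(1-tz)$, and $(1+\nu')/(1+\nu)=1+O(e_n)$. By (3.2) and (3.7), $D_n(f_u,g)\to D$. Lemma 3.2(a), applied along the segment, shows that $g=f_v$ with $u,v$ linked.

For $\psi=\theta^*$, choose $(x_1,x_2)=(D,0)$. For $\psi=\rho^*$, choose it parallel to $(\nu s_1,ts_2)$, and note that
$$
t'\nu'-t\nu=\frac{b_n}{\sqrt n}(\nu's_1x_1+ts_2x_2),\qquad \nu'/\nu\to1.
$$
In either case $|\psi(v)-\psi(u)|\sim D\sigma_nb_n/\sqrt n$. Apply (3.5) with $a_0=a_1$ to $A_n=\{|T_n-\psi(u)|>x\sigma_nb_n/\sqrt n\}$, and let $D\downarrow2x$. ∎

*Proof of Corollary 2.1.* Put $\bar f=z^2-(\hat\theta+\hat\rho)z+\hat\rho/\hat\theta$. We first show that Lemma 3.1(b) holds with $\bar f$ in place of $\hat f$.

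Write $\hat f=z^2-\hat sz+\hat\nu$. With sums over $1\le k\le n$, set
$$
W_1=\sum X_{k-1}^2,\quad W_2=\sum X_{k-2}^2,\quad W_{12}=\sum X_{k-1}X_{k-2},\quad Z=\sum\hat\varepsilon_{k-1}^2,\quad Z'=W_2-\frac{W_{12}^2}{W_1}.
$$
Since $\sum\hat\varepsilon_kX_{k-1}=0$, we have $\hat\rho Z=-\hat\theta\sum\hat\varepsilon_kX_{k-2}$. The normal equations for $\hat f$ give $\hat\nu Z'=-\sum\hat\varepsilon_kX_{k-2}$ and $\hat sW_1=\hat\theta W_1+\hat\nu W_{12}$. Moreover,
$$
W_{12}=\hat\theta W_1-X_nX_{n-1},\qquad W_2Z=W_1Z'+(\hat\theta W_2-W_{12})^2,\qquad \hat\theta W_2-W_{12}=X_{n-1}\hat\varepsilon_n.
$$
Therefore
$$
\frac{\hat\rho}{\hat\theta}=\hat\nu\frac{Z'}Z,\qquad
\frac Z{Z'}=1+\frac{X_{n-1}^2}{W_2}\Big(1+\frac{\hat\varepsilon_n^2}{Z'}\Big),\qquad
\hat s=\hat\theta(1+\hat\nu)-\hat\nu\frac{X_nX_{n-1}}{W_1}. \tag{3.8}
$$

On $G_n(1/2)$, (3.7) gives $W_1,W_2\ge n\kappa_n^3/C$ and $Z'=\min_yS_n(1-yz)\ge n/2$. Each $X_k$ is a linear combination of the noise variables whose squared weights sum to at most $\|1\|_u^2\le C\kappa_n^3$. By (H1), for fixed $B>0$,
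$$
P_u(X_n^2+X_{n-1}^2>Bb_n^2\kappa_n^3)\le4e^{-Bb_n^2/C}.
$$
Work outside this event, on $G_n(1/2)\cap\{D_n(\hat f,f_u)\le B\}$. There $\hat s\to2$ and $\hat\nu\to1$, so $\hat\theta\to1$ by (3.8), and $\hat\varepsilon_n^2=o(n)$. By (3.8) again, the coefficients of $\bar f-\hat f$ are $O(Bb_n^2/n)$. Hence
$$
D_n(\bar f,\hat f)=O\big(Bb_n\kappa_n^{3/2}/\sqrt n\big)\to0 .
$$
Letting $B\to\infty$ proves Lemma 3.1(b) for $\bar f$. The proof of Theorem 2.1(a) uses no other property of $\hat f$, so the first assertion follows.

For the second, write $f_u=(z-\mu)^2-\Delta$ and $\bar f=(z-\bar\mu)^2-\bar\Delta$, and put $q=\bar f-f_u$. Here $\delta_n^2=(1-r^2)^{3/2}b_n/\sqrt n$. Suppose that $D_n(\bar f,f_u)\le a$. Then (3.3) gives
$$
|q(\mu)|\le(a+o(1))\delta_n^2,\qquad |q(z)|\le Ca\delta_n^2\quad\text{for }|z-r|\le(1-r^2)/4 .
$$
The slope of $q$ is $2(\mu-\bar\mu)$, so $|\mu-\bar\mu|\le Ca\delta_n^2/(1-r^2)=o(\delta_n)$. Since $q(\mu)=(\mu-\bar\mu)^2-\bar\Delta+\Delta$,
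$$
\big|\bar\Delta_+^{1/2}-\Delta^{1/2}\big|\le|\bar\Delta-\Delta|^{1/2}\le(\sqrt a+o(1))\delta_n .
$$
Thus both coordinates of (2.3) have error at most $x\delta_n$ when $a<x^2$ and $n$ is large. Let $a\uparrow x^2$. ∎

## 4. Technical appendix

We use the Takenaka–Malmquist orthonormal basis of the space $\{q/f_u^\#:q\in\mathcal P\}$ on the unit circle:
$$
\chi_i(z)=\frac{\sqrt{1-u_i^2}}{1-u_iz}\prod_{k<i}\frac{z-u_k}{1-u_kz},\qquad 1\le i\le p.
$$
For $u\in\Theta_n'$ and $|z|=1$, we have $|\chi_i|^2\le C\kappa_n$. Logarithmic differentiation gives $|\chi_i'|\le C\kappa_n|\chi_i|$ there. Hence $\varphi=q/f_u^\#=\sum_{k\ge0}\varphi_kz^k$ satisfies
$$
\sup_{|z|\le1}|\varphi(z)|\le C\sqrt{\kappa_n}\,\|q\|_u,\qquad \sum_kk\varphi_k^2\le\|\varphi'\|_{L^2}\|\varphi\|_{L^2}\le C\kappa_n\|q\|_u^2. \tag{4.1}
$$

### 4.1. Proof of Lemma 3.1

Fix $q$ with $\|q\|_u=1$. Then $Y_k(q)=\sum_{j\ge0}\varphi_jV_{k-1-j}$, where $\varphi(z)=z^{p-1}q(1/z)/f_u^\#(z)$ has $L^2$ norm one. Write this as $Y=\Gamma V$ with an $n\times n$ Toeplitz matrix $\Gamma$. Its rows have norm at most one, and (4.1) gives
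$$
\|\Gamma\|_{\rm op}^2\le C\kappa_n,\qquad n-C\kappa_n\le\|\Gamma\|_{\rm HS}^2\le n .
$$

**(a)** The Hanson–Wright inequality [15] states that, under (H1), for every matrix $A$ and $s>0$,
$$
P\big(|V^\top AV-EV^\top AV|>s\big)\le2\exp\big(-C^{-1}\min\{s^2/\|A\|_{\rm HS}^2,\ s/\|A\|_{\rm op}\}\big).
$$
Take $A=\Gamma^\top\Gamma$, for which $\|A\|_{\rm HS}^2\le Cn\kappa_n$. For large $n$ we obtain
$$
P_u(|S_n(q)-n|>\epsilon n)\le2\exp\big(-\epsilon^2n/(C\kappa_n)\big). \tag{4.2}
$$
This event is negligible by (H3). Apply (4.2) to the elements of an orthonormal basis of $\mathcal P$ and to their normalized pairwise sums. Polarization and (3.2) give (a).

**(b)** We first compare the noise with a standard normal variable $N_1$ in the convex order. For $s\ge0$,
$$
E(\pm V_1-s)_+\le Ce^{-t_0s^2/2},\qquad E(KN_1-s)_+\ge K\,P(N_1>1+s/K)\ge\frac K{\sqrt{2\pi}}e^{-4-s^2/K^2}.
$$
Fix $K$ so large that the second bound dominates the first. Both variables are centred, so $E(V_1-s)_+\le E(KN_1-s)_+$ for all real $s$. Thus $V_1$ is dominated by $KN_1$ in the convex order. Replacing one coordinate at a time gives
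$$
E\Psi(V)\le E\Psi(KN) \tag{4.3}
$$
for every convex $\Psi$ on $\mathbb R^n$, where $N$ is a standard Gaussian vector. In particular, $\Lambda(s):=\log Ee^{sV_1}\le K^2s^2/2$.

Given $\epsilon\in(0,1)$, choose $B$ with $E(K|N_1|-B)_+^2\le\epsilon^2$, and put
$$
F(v)=\Big(\sum_k(|(\Gamma v)_k|-B)_+^2\Big)^{1/2}.
$$
This function is convex and $C\sqrt{\kappa_n}$-Lipschitz, and $EF(KN)\le\epsilon\sqrt n$. By (4.3) and Gaussian concentration, $Ee^{sF(V)}\le\exp(s\epsilon\sqrt n+Cs^2\kappa_n)$ for $s>0$. Hence
$$
P(F(V)>2\epsilon\sqrt n)\le\exp\big(-\epsilon^2n/(C\kappa_n)\big). \tag{4.4}
$$

Let $\lambda=ab_n/\sqrt n$, which tends to zero. Since $\Lambda(s)\sim s^2/2$ at zero, separating $|y|\le2B$ from $|y|>2B$ gives, for large $n$,
$$
\Lambda(\lambda y)\le\frac{\lambda^2}2\big[(1+\epsilon)y^2+4K^2(|y|-B)_+^2\big],\qquad y\in\mathbb R.
$$
Outside the negligible events in (4.2) and (4.4), we thus have $\sum_k\Lambda(\lambda Y_k)\le(1+C\epsilon)a^2b_n^2/2$.

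The $Y_k$ are predictable, so $\exp(\lambda M_n(q)-\sum_k\Lambda(\lambda Y_k))$ has mean one. Markov's inequality, followed by $\epsilon\downarrow0$, gives
$$
P_u(M_n(q)\ge ab_n\sqrt n)\le\exp\big(-(a^2/2-o(1))b_n^2\big),
$$
uniformly in $u$ and $q$.

The same bound holds for $M_n^*=\sup_{\|q\|_u=1}M_n(q)$. Indeed, $(1-\epsilon)M_n^*$ is at most the maximum over an $\epsilon$-net with at most $(3/\epsilon)^p$ points. Finally, $\hat q=\hat f-f_u$ satisfies $S_n(\hat q)=-M_n(\hat q)$. On $G_n(\epsilon)$ this yields $(1-\epsilon)n\|\hat q\|^2\le\|\hat q\|_uM_n^*$. Use (3.2) and let $\epsilon\downarrow0$. ∎

### 4.2. Proof of Lemma 3.2

By (3.2) and (4.1), $|(g-f_u)/f_u^\#|\le CDe_n$ on the unit disc. Also,
$$
|f_u(z)/f_u^\#(z)|=\prod_i\tanh h(z,u_i).
$$
Let $\eta_n'=Be_n^{1/m}$, and let $U$ be the union of the open hyperbolic discs of radius $\eta_n'$ about the $u_i$. At a boundary point of $U$, every factor in the product is at least $\tanh\eta_n'$. By (H2), all but at most $m$ of them are bounded away from zero. The product therefore exceeds $CDe_n$ when the constant $B$ is large.

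By Rouché's theorem, $g$ and $f_u$ have equally many zeros in each component of $U$. This accounts for all $p$ zeros of $g$. The components are symmetric about the real axis, which proves (a). They meet that axis in disjoint intervals of hyperbolic length at most $2p\eta_n'$. In (b), the ordered zeros $u_i$ and $v_i$ must therefore lie in the same interval. ∎

### 4.3. Proof of Lemma 3.3

The next statement is the polynomial form of the band inequality of [3] and [16, Theorem 1.2]. It is not new; we include a proof for completeness.

**Lemma 4.1.** *Let $F$ be real and monic of degree $m$, and let $\lambda\in\mathbb R$. Suppose that $F$ and $F+\lambda$ have only real zeros, $x_1\ge\dots\ge x_m$ and $y_1\ge\dots\ge y_m$. Then $|x_j-y_j|\le\omega_j|\lambda|^{1/m}$. If $\lambda\ne0$ and $0<t<1$, then $F+t\lambda$ has $m$ simple real zeros.*

*Proof.* Assume $\lambda\ne0$ and rescale so that $|\lambda|=2^{2-m}$. Put $\Pi=2^{m-1}(F+\lambda/2)$, so that $\Pi\pm1$ have only real zeros. By interlacing, $(-1)^j\Pi\ge1$ at the $j$th largest critical point. Hence $\Pi$ maps each of $m$ disjoint open intervals $B_j$ monotonically onto $(-1,1)$, and $B_j$ has endpoints $x_j,y_j$. This proves the last assertion.

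Let $z_j(s)\in B_j$ solve $\Pi(z)=\cos s$. Using the principal logarithm, define
$$
\phi(z)=\log2+\frac1{m\pi}\int_0^\pi\sum_j\log(z-z_j(s))\,ds .
$$
Jensen's formula gives
$$
\frac1\pi\int_0^\pi\log|2\cosh w-2\cos s|\,ds=|\operatorname{Re}w|.
$$
Thus $\operatorname{Re}\phi\ge0$, and $\cosh(m\phi)=\Pi$ for large real $z$. The latter identity extends analytically to the upper half-plane, where also $0<\operatorname{Im}\phi<\pi$.

It follows that $\Psi=\cosh\phi$ has nonnegative imaginary part in the upper half-plane, and $\Psi(z)/z\to1$ at infinity. The Nevanlinna representation gives $\operatorname{Im}\Psi(z)\ge\operatorname{Im}z$.

Since $|\Pi|<1$ on $B_j$, the function $\phi$ extends analytically across $B_j$ and is purely imaginary there. Counting the points $z_i(s)$ to the right shows that $\operatorname{Im}\phi\in[(j-1)\pi/m,\,j\pi/m]$ on $B_j$. Hence $\Psi$ is real on $B_j$, has derivative at least $1$, and takes values in $[\cos(j\pi/m),\cos((j-1)\pi/m)]$. The length of this interval is $\omega_j|\lambda|^{1/m}$, and it bounds $|B_j|$. ∎

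We now pass to the local coordinate
$$
z=r+(1-r^2)\zeta,\qquad |\zeta|\le\tfrac14 .
$$
In this disc, $1-|z|^2\ge(1-r^2)/4$ and $1-rz=(1-r^2)(1-r\zeta)$. For $u\in\Theta_n'$, put $\xi_j(u)=(u_j^\circ-r)/(1-r^2)=O(\eta_n)$. Then
$$
\Phi_u(\zeta):=\frac{(-1)^{i_0}f_u(z)}{\beta f_c^\#(z)}=H_u(\zeta)\prod_{j=1}^m(\zeta-\xi_j(u)), \tag{4.5}
$$
where
$$
H_u(\zeta)=\frac{(-1)^{i_0}}{\beta(1-r\zeta)^m}\prod_{i\ \mathrm{outer}}\frac{z-u_i}{1-c_iz}.
$$
By (H2), $H_u$ is uniformly bounded and $H_u(0)=1+O(\eta_n)$. Cauchy's estimate gives $H_u(\zeta)=1+O(\eta_n+|\zeta|)$.

**(a)** Take arbitrary sequences $u\ne v$ in $\Theta_n'$, and define $s>0$ by
$$
s^m=\frac{\|f_u-f_v\|}{\beta\sqrt{1-r^2}},\qquad\text{so that}\qquad (1-r^2)s=\delta_nD_n(f_u,f_v)^{1/m}.
$$
It suffices to prove that $\limsup|\xi_j(u)-\xi_j(v)|/s\le\omega_j$. We may pass to subsequences. The numerator tends to zero, so we may assume that $s\to0$.

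By (3.3), the function $\Xi=(\Phi_v-\Phi_u)/s^m$ satisfies $|\Xi(0)|\le1$, and $|\Xi|\le2$ on $|\zeta|\le1/4$. On the boundary of the union of the discs of radius $3s$ about the $\xi_i(u)$,
$$
|\Phi_u|\ge(1-o(1))(3s)^m>2s^m.
$$
Rouché's theorem, used as in Section 4.2, gives $|\xi_i(u)-\xi_i(v)|\le6ms$ for every $i$.

Fix $j$ and put
$$
x_i=\frac{\xi_i(u)-\xi_j(u)}s,\qquad y_i=\frac{\xi_i(v)-\xi_j(u)}s .
$$
Along a subsequence these have limits $\bar x_i,\bar y_i\in[-\infty,\infty]$, and $\Xi(0)\to\lambda\in[-1,1]$. Evaluate $\Xi$ at $\zeta=\xi_j(u)+sx$, which tends to zero for each fixed real $x$. By (4.5),
$$
(1+o(1))\prod_i(x-y_i)-(1+o(1))\prod_i(x-x_i)=\lambda+o(1). \tag{4.6}
$$

If all the limits are finite, then $F=\prod_i(x-\bar x_i)$ and $F+\lambda=\prod_i(x-\bar y_i)$ have only real zeros. Lemma 4.1 gives $|\bar y_j-\bar x_j|\le\omega_j$.

Otherwise, let $I$ be the set of indices with infinite limits. It is the same for both lists, because $|x_i-y_i|\le6m$, and it does not contain $j$. Divide (4.6) by $\prod_{i\in I}(-x_i)$ and pass to the limit:
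$$
\prod_{i\notin I}(x-\bar y_i)=\prod_{i\notin I}(x-\bar x_i).
$$
Both lists are ordered, so $\bar y_j=\bar x_j$. This proves (a).

**(b)** Suppose the assertion fails along a subsequence. Since $D_n(f_u,f_v)\le D$, we have $s\to0$. The assumption on $\ell$ gives, along a further subsequence, an index $j$ for which $|\xi_j(u)-\xi_j(v)|/s$ is bounded away from zero. In the argument above, all limits must then be finite, and $\lambda\ne0$.

In the variable $x$, the function $((1-t)\Phi_u+t\Phi_v)/s^m$ converges to $F+t\lambda$. By Lemma 4.1 this limit has $m$ sign changes. So $(1-t)f_u+tf_v$ has $m$ real zeros with $\zeta=o(1)$. Lemma 3.2(a) supplies $p-m$ further real zeros near the outer coordinates, a contradiction. ∎

### 4.4. Proof of Lemma 3.4

Let $\mathcal T_m(\cos s)=\cos ms$ be the Chebyshev polynomial. Define $s_n$ by
$$
(1-r^2)s_n=2^{1-2/m}D^{1/m}\delta_n .
$$
Then $s_n^m=O(e_n)$, so $s_n=o(\eta_n)$. Let $w\in\Theta_n$ have the same outer coordinates as $c$, and let $\xi_j(w)=s_n\cos\frac{(2j-1)\pi}{2m}$.

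We perturb $f_w$ in the direction that gives equality in (3.3) at $z=r$:
$$
q(z)=(-1)^{i_0}\beta\,2^{1-m}s_n^m\,\frac{(1-r^2)f_c^\#(z)}{1-rz},\qquad g_\tau=f_w+\tau q .
$$
The function $q$ is a polynomial in $\mathcal P$, and
$$
\|q\|=\beta\,2^{1-m}s_n^m\sqrt{1-r^2}=\frac{Db_n}{2\sqrt n}.
$$

Fix $\tau_0\in(0,1)$ and let $|\tau|\le\tau_0$. At $\zeta=s_nx$, (4.5) gives
$$
\frac{(-1)^{i_0}g_\tau(z)}{\beta\,2^{1-m}s_n^mf_c^\#(z)}=H_w(s_nx)\,\mathcal T_m(x)+\frac\tau{1-rs_nx}\longrightarrow\mathcal T_m(x)+\tau,
$$
uniformly in $|x|\le1$ and in $\tau$. The limit alternates in sign at the points $\cos(j\pi/m)$. For large $n$, each $g_\tau$ therefore has a real zero with $x$ in each interval
$$
I_j=\Big(\cos\frac{j\pi}m,\ \cos\frac{(j-1)\pi}m\Big),\qquad 1\le j\le m.
$$
By Lemma 3.2(a), its other $p-m$ zeros are real and lie within hyperbolic distance $o(\eta_n)$ of the outer coordinates of $c$.

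Consequently $g_{-\tau_0}=f_u$ and $g_{\tau_0}=f_v$ for linked $u,v\in\Theta_n$, and $D_n(f_u,f_v)=\tau_0D$. The ratio $|\xi_j(u)-\xi_j(v)|/s_n$ converges to the distance between the solutions of $\mathcal T_m=\tau_0$ and $\mathcal T_m=-\tau_0$ in $I_j$. As $\tau_0\uparrow1$, this distance tends to $|I_j|$. Since
$$
(1-r^2)s_n|I_j|=\omega_j\delta_nD^{1/m},
$$
choosing $\tau_0$ close enough to $1$ completes the proof. ∎
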